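\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathsf{E}\,}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the polynomial convergence rate for an extended
Erlang--Sevastyanov queueing system, and a corrected Lorden-type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an infinite-server queue whose intensities depend on its full state.
The arrival intensity is bounded above by a constant and below by a positive
function of the time since the last arrival. Each service intensity is bounded
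below by a function of the elapsed service time. When both lower bounds are hazard
rates of distributions with finite $k$-th moment, $k\ge2$, we give a short proof
that the total variation distance to stationarity is at most $\mathbf K/t^{k-1}$,
with an explicit $\mathbf K$. This is the bound studied by Zverkina
(arXiv:2010.05882). The proof consists of a union bound, one coupling attempt and an
induction. It uses no renewal theory and no busy periods. We also show that the
generalized Lorden inequality of that paper is false as stated, and we prove a sharp
replacement for intervals whose conditional laws lie stochastically between two
fixed laws.

\medskip
\noindent{\bf Keywords:} {\it Erlang--Sevastyanov system, convergence rate, explicit
bounds, coupling, Lorden's inequality.}
\end{abstract}

\section{Introduction}

We study the extended $M|G|\infty$ system of Zverkina \cite{Z20}. Customers start
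service on arrival, and all intensities may depend on the full state of the system.
The main result of \cite{Z20} is a polynomial bound, with a computable constant, on
the distance to stationarity. Theorem~\ref{main} states this bound precisely, and
Sections~\ref{input}--\ref{tv} contain its whole proof. The generalized Lorden
inequality, on which \cite{Z20} relies, is not needed for this proof. It is corrected
separately in Section~\ref{lorden}.

\subsection{State of the system}

A state is a vector $x=(n,x^{(0)};x^{(1)},\dots,x^{(n)})$. Here $n$ is the number of
customers, $x^{(1)},\dots,x^{(n)}$ are their elapsed service times in order of
arrival, and $x^{(0)}$ is the time since the last arrival. We call $x^{(0)}$ the
\emph{arrival clock}. In state $x$ a customer arrives with intensity $\lambda(x)$,
and the $i$-th customer leaves with intensity $h_i(x)$. All intensities are Borel
measurable.

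We write $X_t$ for the resulting Markov process, $\PPP^x_t$ for its law at time $t$
when $X_0=x$, and $o=(0,0)$ for the empty state with clock zero. As in \cite{Z20},
$\|\mu-\nu\|_{TV}=2\sup_S|\mu(S)-\nu(S)|$.

\subsection{Conditions}

Fix a real number $k\ge2$.
\begin{enumerate}
\item $\lambda_0(x^{(0)})\le\lambda(x)\le\Lambda<\infty$, where $\lambda_0$ is a
positive Borel function.
\item $h_i(x)\ge\varphi(x^{(i)})$ for $i=1,\dots,n$, where $\varphi\ge0$ is a
(generalized) intensity.
\item $\EE\eta^k<\infty$ and $\EE\sigma^k<\infty$, where
\[
\PP\{\eta>s\}=\exp\Bigl(-\int_0^s\varphi\Bigr),\qquad
\PP\{\sigma>s\}=\exp\Bigl(-\int_0^s\lambda_0\Bigr).
\]
\end{enumerate}

The paper \cite{Z20} also assumes $\varphi>0$ and $h_i(x)\le Q(x^{(i)})$; we need
neither. It does not list the condition on $\sigma$. However, it bounds the $k$-th
moment of an idle period by $k!/\lambda_0^k$, treating $\lambda_0$ as a constant, and
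for constant $\lambda_0$ our condition holds automatically. For a general function
$\lambda_0$ the condition cannot be omitted (Remark~\ref{sharp}).

\subsection{Generalized intensities}

Service times may have atoms. In that case $\varphi$ is a measure, and $\int_a^b$
means the integral over $(a,b]$. An atom of $\eta$ at $a$ corresponds to the mass
$\ln(\PP\{\eta\ge a\}/\PP\{\eta>a\})\in(0,\infty]$; see \cite{KZ25}. Likewise,
$h_i(X_s)\ud s$ is a measure along the deterministic motion between jumps, and
Condition~2 is an inequality between measures. The state space contains only
attainable elapsed service times, that is, those with $\PP\{\eta>x^{(i)}\}>0$.

\section{Ergodicity and the rate of convergence}

\subsection{Theorem and corollary}

Put
\[
p=k-1,\qquad \rho=\Lambda\,\EE\eta,\qquad
m=\frac{\Lambda}{k}\bigl(\EE\eta^k+\EE\sigma^k\bigr),\qquad
M=(2^{k+2}m)^{1/p},
\]
\[
\kappa=\min_{0\le a,a'\le2M}\int_0^M e^{-\Lambda s}
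\min\{\lambda_0(a+s),\lambda_0(a'+s)\}\ud s,\qquad \eps=e^{-\rho}\kappa .
\]
The integral is positive. It is also continuous in $(a,a')$, because translation is
continuous in $L^1_{\rm loc}$. Hence $0<\eps\le1$. The initial state enters through
the residual moments
\[
c_q(x)=\EE\bigl[(\sigma-x^{(0)})^q\bigm|\sigma>x^{(0)}\bigr]
+\sum_{i=1}^n\EE\bigl[(\eta-x^{(i)})^q\bigm|\eta>x^{(i)}\bigr],
\]
which are finite for $0<q\le k$. In particular, $c_p(o)=\EE\sigma^p$.

\begin{theorem}\label{main}
Under Conditions 1--3 the process has a unique stationary distribution $\PPP$. For
every state $x$ and every $t>0$,
\begin{equation}\label{rate}
\|\PPP_t^x-\PPP\|_{TV}\le\frac{2K}{t^{k-1}},\qquad\text{where}\quad
K=\Bigl(\frac{4pM}{\eps}\Bigr)^{p}+4c_p(x)+4c_p(o).
\end{equation}
\end{theorem}

If $\lambda_0$ is constant, then $\sigma$ is exponential, and the theorem reads as
follows.

\begin{corollary}
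Suppose that $0<\lambda_0\le\lambda(x)\le\Lambda$ with constants $\lambda_0$ and
$\Lambda$, that Condition~2 holds, and that $\EE\eta^k<\infty$. Then \eqref{rate}
holds, with $\eps=e^{-\rho}(1-e^{-\Lambda M})\lambda_0/\Lambda$ and
$\EE\sigma^q=\Gamma(q+1)\lambda_0^{-q}$.
\end{corollary}

\begin{remark}\label{sharp}
The exponent $k-1$ cannot be increased. Take the ordinary $M|G|\infty$ system with
arrival rate $\Lambda$ and $\PP\{\eta>s\}=(1+s)^{-\alpha}$, where $\alpha>k$. Under
$\PPP_t^o$ no elapsed service time exceeds $t$. Under $\PPP$ the number of those that
do is Poisson with mean $\Lambda(1+t)^{1-\alpha}/(\alpha-1)$, and $\alpha$ may be
arbitrarily close to $k$.

The condition on $\sigma$ cannot be dropped. Take
$\lambda(x)=\alpha/(1+x^{(0)})$ with $1<\alpha<k$, so that the arrivals form a renewal
process. The event $\{x^{(0)}>t\}$ has probability $0$ under $\PPP_t^o$ and
$(1+t)^{1-\alpha}$ in the stationary regime.
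\end{remark}

\subsection{Known facts and methods}

Veretennikov \cite{V13,V14} obtained polynomial rates by Lyapunov functions. He
assumes a bounded service intensity that is at least $C_0/(1+s)$, with $C_0$ large.
He allows the arrival intensity to grow linearly in $n$, which is not covered here.
Zverkina \cite{Z18} treated constant $\lambda_0$ and $\varphi(s)=C/(1+s)$ with $C>2$,
and then the present model in \cite{Z20}.

The argument of \cite{Z20} dominates the system by an $M|G|\infty$ queue and estimates
the moments of the busy period from its exact distribution. It controls the arrival
clock by a generalized Lorden inequality, and bounds the coupling time by a geometric
sum of regeneration periods. Finally, it estimates the unknown stationary law in order
to integrate over the initial state.

We attempt the coupling at deterministic times instead. A single union bound then
replaces both the busy-period analysis and Lorden's inequality. We also compare the
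process with a copy started earlier, so that nothing has to be known in advance about
the stationary law, not even its existence.

Several ingredients are borrowed. The $M|G|\infty$ domination and the factor
$e^{-\rho}$ come from \cite{Z18,Z20}. Merging two copies at a common arrival into
empty systems appears in \cite{V14,Z20}. Coupling by thinning one Poisson process is
classical; see \cite{BM}, and \cite{Sp} for renewal processes. Our inequality between
the scales $t/2$ and $t$ is in the spirit of Gou\'er\'e's argument for Boolean
percolation \cite{G}.

\section{Comparison of two copies of the process}

\subsection{A common input}\label{input}

Take a Poisson process of rate $\Lambda$ on $\mathbb R$, and call its points $T$
\emph{candidates}. Each candidate has two independent marks: $U_T$, uniform on
$[0,\Lambda]$, and $V_T$, exponential with mean~$1$. The candidate $T$ is accepted as
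a customer if $U_T\le\lambda(X_{T-})$. This customer leaves when the integral of its
service intensity reaches $V_T$. Customers present at the start receive independent
exponential thresholds of their own.

A bounded time interval contains finitely many jumps, so these rules define the
process. By the lack of memory of the exponential law, it is the Markov process with
intensities $\lambda$ and $h_i$. Let $\FF_t$ be generated by the initial thresholds
and the marked candidates up to time $t$.

By Condition~2, a customer accepted at $T$ has left by the \emph{deadline}
$T+\eta_T$, where
\[
\eta_T=\inf\Bigl\{s:\int_0^s\varphi\ge V_T\Bigr\}.
\]
The $\eta_T$ are independent copies of $\eta$ and do not depend on the state of the
system. In the same way, an initial customer with elapsed service time $a$ has a
deadline distributed as $\eta-a$ given $\eta>a$.

Fix $r\ge0$ and run two copies on this input. The copy $X$ starts from $x$ at time
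$0$, and the copy $X'$ starts from $o$ at time $-r$. Let $\tau$ be the first positive
candidate that finds both systems empty and is accepted by both. The copies coincide
from time $\tau$ on, so
\begin{equation}\label{coup}
\|\PPP^x_t-\PPP^o_{t+r}\|_{TV}\le2u(t),\qquad\text{where } u(t)=\PP\{\tau>t\}.
\end{equation}
For $t>0$, let $G_t\in\FF_t$ be the following event: \emph{at time $t$, in both
copies, the arrival clock is at most $M$ and every customer present has deadline at
most $t+M$.}

\subsection{Estimation}

We use the Mecke formula \cite[Theorem 4.1]{LP}. It says that the expected number of
candidates with a given property is $\Lambda\int f(s)\ud s$, where $f(s)$ is the
probability that an independently marked candidate added at time $s$ has the property.

\begin{lemma}\label{bad}
Let $c=c_p(x)+c_p(o)$. For all $t>0$,
\[
\PP\bigl(\{\tau>t\}\setminus G_t\bigr)\le\frac{c+2^pm}{t^p}+2^{-k-2}\,u(t/2).
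\]
\end{lemma}

\begin{proof}
Call a candidate $s\le t$ \emph{bad} if at least one of the following holds:
\begin{itemize}
\item[(a)] $s+\eta_s>t+M$;
\item[(b)] $s<t-M$, and no candidate $T\in(s,t]$ has $U_T\le\lambda_0(T-s)$.
\end{itemize}
The probability of (a) is $\PP\{\eta>t-s+M\}$. For $s<t-M$, the probability of (b) is
$\PP\{\sigma>t-s\}$.

If a copy has had an arrival and its clock at time $t$ exceeds $M$, then its last
arrival satisfies (b), by Condition~1. So $G_t$ can fail only in the following three
ways. To estimate them, note that for $a>0$
\[
g(a):=\Lambda\int_a^\infty\bigl(\PP\{\eta>v\}+\PP\{\sigma>v\}\bigr)\ud v
\le\frac{m}{a^p},
\]
as one sees by inserting the factor $(v/a)^p\ge1$.

\emph{(i) An initial customer is still present at time $t$, or one of the copies has
had no arrival.} If $X$ has had no arrival, then no candidate $T\in(0,t]$ has
$U_T\le\lambda_0(x^{(0)}+T)$. This has probability
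$\PP\{\sigma-x^{(0)}>t\mid\sigma>x^{(0)}\}$. For $X'$ the corresponding probability is
$\PP\{\sigma>t+r\}$. Markov's inequality, applied to these two terms and to the
initial deadlines, bounds the probability of (i) by $c/t^p$.

\emph{(ii) There is a bad candidate in $(-\infty,t/2]$.} The expected number of these
is at most $g(t/2)\le2^pm/t^p$.

\emph{(iii) There is a bad candidate in $(t/2,t]$.} The expected number of these is at
most $g(M)\le2^{-k-2}$. This event depends only on the marked candidates after $t/2$.
It is therefore independent of the event $\{\tau>t/2\}$, which contains $\{\tau>t\}$.
So (iii) contributes at most $2^{-k-2}u(t/2)$.
\end{proof}

\subsection{Coupling}

\begin{lemma}\label{try}
For all $t>0$,
\[
u(t+2M)\le(1-\eps)\,u(t)+\eps\,\PP\bigl(\{\tau>t\}\setminus G_t\bigr).
\]
\end{lemma}

\begin{proof}
The number of candidates in $(t,t+M]$ with deadline after $t+M$ is independent of
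$\FF_t$. It is Poisson with mean $\Lambda\int_0^M\PP\{\eta>v\}\ud v\le\rho$, so it
vanishes with probability at least $e^{-\rho}$.

If it vanishes and $G_t$ occurs, then at time $t+M$ both systems are empty, with
clocks $a,a'\le2M$. Given $\FF_{t+M}$, the next candidate then comes within time $M$
and is accepted by both copies with probability at least
\[
\int_0^M e^{-\Lambda s}\min\{\lambda_0(a+s),\lambda_0(a'+s)\}\ud s\ge\kappa.
\]
Hence $u(t)-u(t+2M)\ge\eps\,\PP(\{\tau>t\}\cap G_t)$, which is the claim.
\end{proof}

\subsection{Total variation distance}\label{tv}

\begin{proof}[Proof of Theorem~\ref{main}]
We show that $u(s)\le K/s^p$ for all $s>0$. This is clear for
$s\le t_0:=4pM/\eps$, because $K\ge t_0^p$. We proceed by induction in steps of length
$2M$. Let $t+2M>t_0$, so that $t>0$, and suppose that the bound holds on $(0,t]$.
Since $2^pm=M^p/8$, we have $c+2^pm\le K/4$. The two lemmas give
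\begin{equation}\label{ind}
u(t+2M)\le\frac K{t^p}\Bigl(1-\eps+\frac\eps4+\frac\eps4\Bigr)\le\frac K{(t+2M)^p}.
\end{equation}
The last step is Bernoulli's inequality:
\[
\Bigl(\frac t{t+2M}\Bigr)^p\ge1-\frac{2pM}{t+2M}\ge1-\frac\eps2 .
\]
This completes the induction.

By \eqref{coup}, $\|\PPP^x_t-\PPP^o_{t+r}\|_{TV}\le2K/t^p$ for every $r\ge0$. With
$x=o$, this shows that $\PPP^o_t$ is Cauchy in total variation, so it converges to a
probability measure $\PPP$. Letting $r\to\infty$ gives \eqref{rate}. The limit is
stationary because transition kernels are continuous in total variation. Any stationary
law $\nu$ satisfies $\nu(S)=\int\PPP_t^x(S)\,\nu(\mathrm dx)\to\PPP(S)$, so
$\nu=\PPP$.
\end{proof}

\subsection{Two fixed initial states}

The paper \cite{Z20} also displays a bound of order $t^{-k}$ for two fixed initial
states. The same induction gives such a bound.

\begin{proposition}\label{two}
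Under Conditions 1--3, for all states $x,y$ and all $t>0$,
\[
\|\PPP_t^x-\PPP_t^y\|_{TV}\le\frac{2K'}{t^k},\qquad\text{where}\quad
K'=\Bigl(\frac{4kM}\eps\Bigr)^k+8c_k(x)+8c_k(y).
\]
\end{proposition}

\begin{proof}
Start $X'$ from $y$ at time $0$. Lemma~\ref{try} and case (iii) of Lemma~\ref{bad} are
unchanged. Case (i) has probability at most $(c_k(x)+c_k(y))/t^k\le K'/(8t^k)$.

In case (ii) only candidates $s\in(0,t/2]$ now matter. Whether a candidate at $s$ is
bad is independent of $\{\tau\ge s\}$, which is determined by the input before $s$.
Suppose that $u(s)\le K'/s^k$ on $(0,t]$. Since also $u\le1$, we have
$\int_0^{t/2}u\le2(K')^{1/k}$. So (ii) contributes at most
\[
\Lambda\bigl(\PP\{\eta>t/2\}+\PP\{\sigma>t/2\}\bigr)\int_0^{t/2}u(s)\ud s
\le\frac{2^{k+1}km\,(K')^{1/k}}{t^k}\le\frac{K'}{8t^k}.
\]
Here we used $2^{k+1}m=M^p/2$ and $(K')^{p/k}\ge4kM^p$. Thus the induction
\eqref{ind} applies with $(k,K')$ in place of $(p,K)$.
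\end{proof}

Integrating over $y$ gives
$\|\PPP^x_t-\PPP\|_{TV}\le2t^{-k}\int K'\,\PPP(\mathrm dy)$, which has the form of the
final total variation bound in \cite{Z20}. By Remark~\ref{sharp}, the numerator of any
such bound can be infinite if only $k$ moments are assumed. If Condition~3 holds with
$k+1$ in place of $k$, then Theorem~\ref{main} itself gives the rate $t^{-k}$.

\section{Generalized Lorden's inequality}\label{lorden}

Let $\xi_1,\xi_2,\dots$ be positive random variables adapted to a filtration
$(\mathcal G_j)_{j\ge0}$. Put $S_0=0$ and $S_j=\xi_1+\dots+\xi_j$. The backward renewal
time is $b_t=t-S_j$ for $S_j\le t<S_{j+1}$. Suppose that the intensity of each
interval, given the past, lies between $\varphi$ and $Q$. If $\eta$ and $\zeta$ have
intensities $\varphi$ and $Q$ respectively, then
\begin{equation}\label{order}
\PP\{\zeta>s\}\le\PP\{\xi_{j+1}>s\mid\mathcal G_j\}\le\PP\{\eta>s\},
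\qquad s\ge0,\ j\ge0.
\end{equation}
Theorems 2 and 3 of \cite{Z20}, and \cite{KZ19} for $k=2$, assert that
\begin{equation}\label{claim}
\EE b_t^{\,k-1}\le\EE\eta^{k-1}+\theta\,\frac{\EE\eta^k}{\EE\zeta}
\end{equation}
with $\theta=1/k$. The later paper \cite{KZ25} proves a bound for the forward renewal
time under an additional domination condition on the renewal measure.

The assertion is true when $Q$ is a constant $\Lambda$, as it is for the arrival flow
of our queue. Indeed, the mean measure of the points $S_1,S_2,\dots$ is then at most
$\Lambda\ud s$, so
$\PP\{b_t>a\}\le\PP\{\eta>a\}+\Lambda\int_a^\infty\PP\{\eta>v\}\ud v$. Integration
against $(k-1)a^{k-2}\ud a$ gives \eqref{claim} with $\theta=1/k$. For general $Q$ the
assertion is false.

\begin{proposition}\label{counter}
For every $k\ge2$ and every $\theta<1$, inequality \eqref{claim} fails at some $t$ for
some i.i.d.\ sequence whose intensity $\varphi=Q$ is bounded and bounded away from
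zero.
\end{proposition}

\begin{proof}
Choose $t\in(0,1)$ and $L>0$ with $t^{k-1}>e^{-L}+\theta$. For $N>L$, let the
intensity be $1/N$ on $[L/N,1)$ and $N$ elsewhere. Then $\xi_1$, $\eta$ and $\zeta$
have the same law. As $N\to\infty$, each of its moments of positive order tends to
$e^{-L}$. So the right side of \eqref{claim} tends to $e^{-L}+\theta$.

Let $J$ be the first index with $\xi_J>1$. Then $t-S_{J-1}\le b_t\le t$, and
\[
\EE S_{J-1}=\frac{\EE[\xi_1;\,\xi_1\le1]}{\PP\{\xi_1>1\}}
\le\frac{(L+1)/N}{e^{-L-1/N}}\longrightarrow0 .
\]
So the left side of \eqref{claim} tends to $t^{k-1}$.
\end{proof}

With $\theta=1$ the inequality holds, even without its first term. For i.i.d.\
intervals and $k=2$, the resulting constant is that of Lorden's classical bound for
the overshoot \cite{L,C}. By Proposition~\ref{counter}, it cannot be multiplied by any
factor smaller than~$1$.

\begin{theorem}
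Let $k\ge2$. Suppose that \eqref{order} holds for nonnegative random variables $\zeta$
and $\eta$ with $\EE\zeta>0$ and $\EE\eta^k<\infty$. Then for all $t\ge0$,
\[
\EE b_t^{\,k-1}\le\frac{\EE\eta^k}{\EE\zeta}.
\]
\end{theorem}

\begin{proof}
Since $\EE e^{-S_j}\le(\EE e^{-\zeta})^j\to0$, we have $S_j\to\infty$ almost surely,
and $b_t$ is well defined. Let $p=k-1$. We first check that
\begin{equation}\label{elem}
\frac{z^k}k+p\int_0^{z\wedge v}(v-s)^p\ud s\ge zv^p,\qquad z,v\ge0.
\end{equation}
For $z\ge v$ this is Young's inequality. On $[0,v]$, the difference $D(z)$ of the two
sides vanishes at both endpoints. Its derivative $D'(z)=z^p+p(v-z)^p-v^p$ is convex
and vanishes at $v$. So once $D'$ is negative, it stays nonpositive up to $v$. Hence
$D\ge0$ on $[0,v]$.

Put $w(v)=0$ for $v<0$, and
\[
w(v)=\frac1{\EE\zeta}\Bigl(\frac{\EE\eta^k}k+p\int_0^va^p\,\PP\{\eta>a\}\ud a\Bigr)
\qquad\text{for }v\ge0 .
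\]
Then $0\le w\le\EE\eta^k/\EE\zeta$. Let $\xi$ lie stochastically between $\zeta$ and
$\eta$, and let $v\ge0$. We have $\EE\eta^k\ge\EE\zeta^k$, and
$\PP\{\eta>v-s\}\ge\PP\{\xi>v\}$ for $s\ge0$. Together with \eqref{elem}, this gives
\begin{align*}
w(v)-\EE w(v-\xi)
&=w(0)\,\PP\{\xi>v\}
 +\frac p{\EE\zeta}\,\EE\!\int_0^{\xi\wedge v}(v-s)^p\,\PP\{\eta>v-s\}\ud s\\
&\ge\frac{\PP\{\xi>v\}}{\EE\zeta}\,
 \EE\Bigl[\frac{\zeta^k}k+p\int_0^{\zeta\wedge v}(v-s)^p\ud s\Bigr]
 \ge v^p\,\PP\{\xi>v\}.
\end{align*}
Apply this conditionally on $\mathcal G_j$, with $\xi=\xi_{j+1}$ and $v=t-S_j$:
\[
\EE[b_t^{\,p};\,S_j\le t<S_{j+1}]\le\EE w(t-S_j)-\EE w(t-S_{j+1}).
\]
Summing over $j\ge0$ gives $\EE b_t^{\,p}\le w(t)\le\EE\eta^k/\EE\zeta$.
\end{proof}

\end{document}
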